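# The Price of Isolation in Offline Federated Multi-Agent Reinforcement Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a federated network, each client trains the controllers of its own agents, and all controllers then run together. Existing theory credits federation with more samples and wider coverage. We determine the value of a third effect, agreement between clients. We study finite-horizon, bounded-degree networked MDPs with finite menus of local controllers, where each client holds $N$ independent samples from a distribution covering all one-hop configurations. One round of communication gives per-agent regret $O(N^{-1/2})$ against the best joint choice from the menus. Without communication, even if all clients observe all $n$ agents, the minimax regret is $N^{-1/2}$ plus an explicit hierarchical cut cost. This holds for every such graph and every assignment of agents to clients, up to a polylogarithmic factor in $n$. On large $d$-dimensional grids with one client per agent, the rate is $N^{-1/\max\{4,d+2\}}$, up to a factor $\log N$ when $d=2$. On some graphs, two isolated clients need $\Theta(n/\varepsilon^4)$ samples for regret $\varepsilon$, and they need $\Omega(n)$ bits to recover the federated rate. The lower bounds use action sets of sufficiently large constant size.

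## 1. Introduction

A wireless network is often run by several operators. Each keeps its own logs and configures its own devices, while interference couples their decisions. Networked multi-agent reinforcement learning (MARL) describes this coupling by a graph (Qu et al., 2022). The F-GLOFF paper (Anonymous, n.d.) brings the model to offline federated learning and compares clients that share neighborhood statistics with clients that learn alone. In its analysis, sharing improves sample counts and coverage. The same two benefits drive single-agent federated RL (Khodadadian et al., 2022; Woo et al., 2024).

However, clients that control different agents must also choose compatible policies. Suppose two users can be matched to two access points in two nearly equally good ways, and they collide if their clients choose differently. The clients can accept a loss of $\varepsilon$ and compare their estimates with a shared random threshold in $[-\varepsilon,\varepsilon]$. They then disagree with probability about $1/(\varepsilon\sqrt N)$. Balancing the two losses gives $N^{-1/4}$. This is the calculation for replicably testing one coin (Impagliazzo et al., 2022).

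A network contains many such choices at many scales. One disagreement can spoil a large region, and clients can contain it by sacrificing the reward along a cut. Whether federation is needed therefore depends on the graph and on who owns each agent.

We determine this dependence for bounded-degree, finite-horizon models with finite controller menus and one-hop coverage. Our lower bounds need the menu size and coverage constant to exceed thresholds depending only on the degree. The contributions are:

1. We characterize the minimax regret of isolated, fully observing clients for every graph and ownership, up to a polylogarithmic factor in $n$ (Theorem 3.2).
2. We exhibit two clients whose sample requirement falls from $\Theta(n/\varepsilon^4)$ to $O(1/\varepsilon^2)$ when they federate, although pooling only doubles their data. We also find the worst-case tradeoff between bits and samples, once both exceed logarithmic thresholds (Theorem 4.2).
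3. On large grids we find the rate as a function of dimension, territory size, observation radius and sample size. It is sharp up to constants, except for a factor $\log N$ in dimension two (Theorem 6.1).

## 2. Graph-Structured Offline MARL with Isolated Clients

Let $G$ be a graph on $n\ge2$ agents with maximum degree at most $\Delta$. Write $\mathcal N_i^r$ for the ball of radius $r$ around agent $i$. Local state and action spaces are finite. A *cell* of agent $i$ is a value of $(s_{\mathcal N_i^1},a_{\mathcal N_i^1})$.

**Assumption 2.1 (One-hop product dynamics).** Given $(s,a)$, the pairs (reward, next state) of different agents are independent. The law of agent $i$'s pair depends only on its cell. Rewards lie in $[0,1]$.

As in F-GLOFF, agent $i$ selects a controller $\theta_i$ from a finite menu $\Theta_i$, with $|\Theta_i|\le M$. A controller maps $s_{\mathcal N_i^\kappa}$ to a distribution over actions. For a horizon $H$, a discount $\gamma\in(0,1]$ and a known initial distribution, set

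$$J_i(\theta)=\frac{\mathbb E^\theta\sum_{t<H}\gamma^t r_{i,t}}{\sum_{t<H}\gamma^t},\qquad J=\sum_iJ_i .$$

The *regret* of a learned profile $\widehat\theta$ is $\frac1n\mathbb E[\max_\theta J(\theta)-J(\widehat\theta)]$. We assume no mixing, decay of influence or Markov-sufficient local context.

**Offline data and ownership.** Each agent is owned by one client. A *cross edge* joins agents with different owners. A client records the states, actions and rewards of agents within distance $h\ge1$ of those it owns. We call $h$ the *halo* and take $h=\infty$ unless stated otherwise.

**Assumption 2.2 (One-hop coverage).** Client $k$ holds $N\ge2$ independent transitions with $(s,a)\sim\mu_k$. The logs of different clients are independent. Each $\mu_k$ gives mass at least $1/C$ to every cell of every agent.

The $\mu_k$ may be unknown, different across clients, and correlated across agents.

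**Minimax regret.** All clients know the graph, ownership, spaces, menus, $N$ and $C$. They share unlimited randomness independent of the data. In an *isolated* learner, the owner of agent $i$ chooses $\widehat\theta_i$ from this information and its own log. Let $\mathcal R_{\rm iso}$ be the minimax regret of isolated learners over all instances above, for fixed graph and ownership. Define $\mathcal R_{\rm fed}$ in the same way when communication is allowed.

The symbols $\lesssim$ and $\asymp$ hide factors depending only on $\Delta,\kappa,H,M,C$. All lower bounds, except Proposition 3.4, assume $M\ge M_0(\Delta)$ and $C\ge C_0(\Delta)$.

## 3. Minimax Theory of Isolated Learning

A *hierarchy* $\mathcal T$ splits the agents recursively into two nonempty parts until only singletons remain. For a node $U\in\mathcal T$, let $e_U$ count the edges between its two parts, with $e_U=0$ at leaves. Let $b_U$ count the cross edges with both endpoints in $U$.

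**Definition 3.1 (Coordination cost).**

$$\Psi(e,b,m)=\min\Big\{e,\ \Big(\frac{e^2b^2m}{N}\Big)^{1/4}\Big\},\qquad \Gamma=\frac1n\min_{\mathcal T}\sum_{U\in\mathcal T}\Psi(e_U,b_U,|U|).$$

The two terms of $\Psi$ describe two ways to treat a cut. Fixing its controllers without looking at data costs about $e$. Drawing them from a softmax with inverse temperature $\beta$ costs about $e/\beta$. In that case the clients disagree with probability about $\beta\sqrt{m/N}$, and a disagreement costs about $b$. Optimizing $\beta$ gives the second term.

**Theorem 3.2 (Minimax regret of isolated clients).** *Under Assumptions 2.1 and 2.2, there is an absolute constant $c_\star$ such that, for every graph of degree at most $\Delta$ and every ownership,*

$$N^{-1/2}+\frac{\Gamma}{(\log n)^{c_\star}}\ \lesssim\ \mathcal R_{\rm iso}\ \lesssim\ N^{-1/2}+\Gamma .$$

*The lower bound holds even with a single state and the same uniform logging distribution at all clients.*

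The upper bound is attained by the algorithm of Sec. 5 (Appendix B). For the lower bound, we embed an error-correcting code in any region that has no small balanced cut. Good policies then form many distant clusters, and isolated clients cannot select the same good cluster reliably (Appendix C). The exponent $c_\star$ comes from a routing theorem and is large. Theorems 4.2 and 6.1 avoid this loss.

**Corollary 3.3.** *For every ownership, $\mathcal R_{\rm iso}\lesssim(n/N)^{1/4}$. If $G$ is planar, then $\mathcal R_{\rm iso}\lesssim N^{-1/4}\log N$.*

**Role of coverage.** Pessimistic offline RL usually needs coverage of only one good policy. For isolated clients, that condition cannot replace Assumption 2.2.

**Proposition 3.4 (Single-policy coverage is insufficient).** *There is a family of two-agent, two-client instances in which both logging distributions give mass $1/2$ to a common optimal joint action, yet every isolated learner has worst-case regret at least $1/9$ for all $N$.*

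The proofs are in Appendices B.4 and C.4.

## 4. The Value of Federation

### 4.1. Federated benchmark

The following is a standard consequence of the simulation lemma for factored models (Kearns & Koller, 1999).

**Proposition 4.1.** *With $h=1$ and one round of communication, $\mathcal R_{\rm fed}\lesssim N^{-1/2}$.*

Each owner uploads empirical one-hop tables for its agents, and the server returns a maximizer of the resulting model. Every table uses the data of a single client. The improvement over isolation therefore needs no pooling of samples.

### 4.2. Bits versus samples

For two clients, let $\mathcal R_B$ be the minimax regret when they may exchange $B$ bits in total, over any number of rounds.

**Theorem 4.2 (Two clients).** *Let $\Delta\ge16$. For every sufficiently large $n=3\cdot2^p$, there is a graph with two clients on which*

$$\mathcal R_{\rm iso}\asymp\min\{1,(n/N)^{1/4}\},\qquad \mathcal R_B\gtrsim\min\Big\{1,\sqrt{\frac{1+n/(B+1)}{N}}\Big\}\quad\text{for all }B\ge0 .$$

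*Conversely, on every graph of degree at most $\Delta$ with two clients, $\mathcal R_B\lesssim\sqrt{(1+n/B)/N}$ whenever $B\ge\log_2N$ and $N\ge16C\ln(2nC)$.*

Thus logarithmically many bits change the exponent from $1/4$ to $1/2$. Removing the factor $n$ takes a number of bits proportional to $n$. The proofs are in Appendix D.

## 5. The Nested Sampling Algorithm

Let $R=(\kappa+1)H$ and $v=\max_i|\mathcal N_i^{2R}|$. The value $J_i$ depends only on agents in $\mathcal N_i^R$.

**Empirical model.** A client estimates the mean reward and transition law of each cell from exactly its first $N_0=\lfloor N/2C\rfloor$ outcomes there. It uses a default if there are fewer. Discarding the surplus gives different clients almost identically distributed estimates. Write $\widehat J_i$ for the values in the client's model.

**Separators and scores.** Fix a hierarchy. Assign agent $j$ to the smallest node containing $\mathcal N_j^{2R}$, and let $S_U$ be the set assigned to $U$. Given controllers $x$ for agents assigned to strict ancestors of $U$, and $y$ for $S_U$, define

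$$\widehat F_U(x,y)=\max\sum_{i\in U}\widehat J_i .$$

The maximum is over controllers of agents assigned to strict descendants of $U$. No other controller affects this sum.

Set $\sigma_U=\sqrt{|U|/N}$. Call $U$ *active* if $e_U>b_U\sigma_U>0$, and put $\beta_U=\sqrt{e_U/(b_U\sigma_U)}$ at such nodes. Put $\beta_U=0$ at the other nodes with $b_U\ge1$. An agent $j$ is *interior* if $\mathcal N_j^{2R}$ has a single owner, and is a *border* agent otherwise.

**Algorithm 1: Nested sampling, run separately by each client**

1. Read independent standard Gumbel variables $\zeta_{U,y}$ from the shared randomness.
2. Starting at the root, visit the nodes $U$ that contain an owned agent and have $b_U\ge1$. Given the earlier choices $x$, choose $y$ to maximize $\beta_U\widehat F_U(x,y)+\zeta_{U,y}$.
3. Keep the resulting controllers of the owned border agents.
4. Let $W$ be the union of $\mathcal N_j^R$ over owned interior agents $j$. Choose their controllers to maximize $\sum_{i\in W}\widehat J_i$.

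The maximizations can take exponential time. Our guarantees concern samples and communication.

## 6. Spatial Instantiation

Wireless clients often own contiguous regions. Let $G$ be a $d$-dimensional grid divided into cubes of side $\ell$, each with its own client. Assume that $\ell$ and the grid side are powers of two. Set

$$\varepsilon_1=\min\{\ell^{-1},(\ell^3N)^{-1/4}\},\qquad \varepsilon_d=\min\{\ell^{-1},(\ell^2N)^{-1/(d+2)}\}\quad(d\ge2).$$

**Theorem 6.1 (Grids).** *Suppose the grid side is at least $4(\ell+h+(\ell^2N)^{1/(d+2)})$, with $h$ omitted from this condition when $h=\infty$. For $d\ne2$,*

$$\mathcal R_{\rm iso}\asymp N^{-1/2}+\frac1{\ell+h}+\varepsilon_d .$$

*For $d=2$ the same lower bound holds, and the upper bound holds with $\varepsilon_2$ multiplied by $\log N$.*

The proof is in Appendix E. The three terms come from estimation, limited observation and disagreement. Federation removes the last two.

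With one client per agent and full observation, boxes of side $L$ contribute about $\min\{1/L,(L^{d-2}/N)^{1/4}\}$ to $\Gamma$. Small boxes dominate on a line. In the plane, all scales up to $N^{1/4}$ contribute equally. In higher dimensions, boxes of side $N^{1/(d+2)}$ dominate.

**Infinite horizon.** The lower-bound instances have one state, so they apply at every horizon. The upper-bound constants are polynomial in $v$ and $H$. For fixed $\gamma<1$, truncating at $H=\lceil\ln N/(1-\gamma)\rceil$ changes each normalized value by at most $1/N$. Theorem 6.1 therefore holds for infinite-horizon discounted values up to a polylogarithmic factor in $N$.

## 7. Conclusion

When clients control different agents, federation can change the learning exponent and remove a factor $n$ from the sample size. In our model, the coordination cost identifies the networks on which this happens. The factor $\log N$ in the plane and the polylogarithmic gap on general graphs remain open. Our comparator is the best profile from the menus. Our lower bounds are worst-case over local rewards, so a particular collision model may be easier.

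## 8. Impact Statement

This work is theoretical. It shows that separately trained controllers can perform poorly together even when every operator has an accurate model. The bounds may help in deciding when operators should exchange information. They provide no privacy guarantee.

## References

Anonymous. Graph-localized offline federated multi-agent reinforcement learning for wireless networks. Manuscript, n.d.

Anshu, A., Breuckmann, N., and Nirkhe, C. NLTS Hamiltonians from good quantum codes. *STOC*, 2023.

Baspin, N. On combinatorial structures in linear codes. Preprint, 2023.

Bun, M., et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

Chuzhoy, J. Routing in undirected graphs with constant congestion. *STOC*, 2012. arXiv:1107.2554.

Fleming, N. and Yoshida, Y. Sensitivity lower bounds for approximation algorithms. Preprint, 2024.

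Gima, T., Kumabe, S., and Yoshida, Y. Courcelle's theorem for Lipschitz continuity. arXiv:2506.21118, 2025.

Guruswami, V. and Radhakrishnan, J. Tight bounds for communication-assisted agreement distillation. *CCC*, 2016.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., and Ye, C. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.

Hu, H., Lerer, A., Peysakhovich, A., and Foerster, J. "Other-play" for zero-shot coordination. *ICML*, 2020.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC*, 2022.

Imry, Y. and Ma, S.-K. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, 1975.

Karbasi, A., Velegkas, G., Yang, L., and Zhou, F. Replicability in reinforcement learning. *NeurIPS*, 2023.

Kearns, M. and Koller, D. Efficient reinforcement learning in factored MDPs. *IJCAI*, 1999.

Khodadadian, S., Sharma, P., Joshi, G., and Maguluri, S. T. Federated reinforcement learning: Linear speedup under Markovian sampling. *ICML*, 2022.

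Li, C. T. and Anantharam, V. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 2021.

Linial, N., London, E., and Rabinovich, Y. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

Marx, D. Can you beat treewidth? *Theory of Computing*, 2010.

Qu, G., Wierman, A., and Li, N. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 2022.

Shihab, I. F. Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming. arXiv:2604.18615, 2026.

Sipser, M. and Spielman, D. Expander codes. *IEEE Transactions on Information Theory*, 1996.

Tanner, R. M. A recursive approach to low complexity codes. *IEEE Transactions on Information Theory*, 1981.

Uehara, M. and Sun, W. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

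Woo, J., Shi, L., Joshi, G., and Chi, Y. Federated offline reinforcement learning: Collaborative single-policy coverage suffices. arXiv:2402.05876, 2024.

Xiong, N. and Singh, A. Cooperative multi-agent RL with communication constraints. arXiv:2601.12518, 2026.

## A. Related Work

**Offline and federated RL.** Uehara & Sun (2022) show that factor-wise coverage suffices for a centralized learner. Woo et al. (2024) obtain linear speedup from collective coverage. The guarantee of Anonymous (n.d.) contains a bias that does not vanish with data, with or without federation. Shihab (2026) and Xiong & Singh (2026) study communication in distributed planning and cooperative learning. Hu et al. (2020) study compatibility of separately trained policies. We know of no earlier minimax characterization for isolated clients on a graph.

**Replicability and sensitivity.** Replicability asks two runs on independent data to return the same output (Impagliazzo et al., 2022; Karbasi et al., 2023). The closest lower bound is the isoperimetric argument of Hopkins et al. (2024). Here agreement is not required, so local rewards must force it. Softmax with correlated sampling is a known route to replicability (Bun et al., 2023). The closest algorithm is that of Gima et al. (2025), who use softmax on tree decompositions to control worst-case perturbations. Our perturbations are statistical and grow as $\sqrt{|U|}$. Fleming & Yoshida (2024) prove polynomial sensitivity lower bounds for constraint satisfaction.

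**Borrowed tools.** The codes follow Tanner (1981) and Sipser & Spielman (1996). Clustering of approximate codewords is used by Anshu et al. (2023). Spreading variables over connected subgraphs appears in Marx (2010) and Baspin (2023). The protocol in Appendix D uses the matching lemma of Li & Anantharam (2021), and its tradeoff parallels agreement distillation (Guruswami & Radhakrishnan, 2016). Dimension two is critical because of the comparison between $L^{d/2}$ and $L^{d-1}$, as in Imry & Ma (1975).

## B. Additional Details for the Upper Bound

Assume $N\ge2C$, since the bounds are otherwise trivial. All constants in this appendix are polynomial in $v,H,C$ and $\log M$.

### B.1. Local estimation

One time step carries information at most $\kappa+1$ hops. Thus $J_i$ involves only the controllers in $\mathcal N_i^R$ and at most $H$ transitions of each agent there. Coupling these transitions in two models gives, for all $\theta$,

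$$|J_i-J_i'|\le H\sum_{j\in\mathcal N_i^R}\sum_{z}\Big(|r_j(z)-r'_j(z)|+\mathrm{TV}\big(P_j(\cdot|z),P'_j(\cdot|z)\big)\Big).\tag{1}$$

Each agent has at most $C$ cells and at most $C$ states. By Chernoff's bound, a given cell has fewer than $N_0$ outcomes with probability at most $e^{-N/8C}$. Hence

$$\mathbb E\max_\theta|\widehat J_i(\theta)-J_i(\theta)|\lesssim N^{-1/2}.\tag{2}$$

Define the client's *ideal* model by filling short cells with fresh true outcomes. Conditionally on the logged state-action pairs, it uses $N_0$ independent outcomes per cell, independently across cells and agents. Its law therefore does not depend on $\mu_k$. It also satisfies (2).

For fixed $(x,y)$, the ideal score $\widehat F_U(x,y)$ depends on at most $v|U|CN_0$ outcomes. By (1), each can change it by at most $2vH/N_0$. Write $\bar F_U$ for its mean. McDiarmid's inequality gives

$$\mathbb E\,e^{t(\widehat F_U-\bar F_U)(x,y)}\le e^{t^2A^2\sigma_U^2/2}\quad(t\in\mathbb R),\qquad A=2v^{3/2}CH.\tag{3}$$

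### B.2. Shared softmax sampling

**Lemma B.1.** *Let $F$ be a random function on a finite set $Y$, with mean $\bar F$, independent of Gumbel variables $\zeta$. Let $\widehat y$ and $\bar y$ maximize $\beta F+\zeta$ and $\beta\bar F+\zeta$, where $\beta>0$. Then $\mathbb E[\max F-F(\widehat y)]\le\ln|Y|/\beta$. If each $X_y=F(y)-\bar F(y)$ is $\sigma$-sub-Gaussian, then $\Pr(\widehat y\ne\bar y)=O(\beta\sigma)$.*

*Proof.* Given $F$, the choices have laws $p\propto e^{\beta F}$ and $\bar p\propto e^{\beta\bar F}$. The first claim follows because $p$ has entropy at most $\ln|Y|$.

Let $T=\mathrm{TV}(p,\bar p)$. The variables $e^{-\zeta_y}$ are independent exponentials, so both choices equal $y$ with probability

$$\Big(\sum_{y'}\max\Big\{\frac{p(y')}{p(y)},\frac{\bar p(y')}{\bar p(y)}\Big\}\Big)^{-1}\ge\frac{\min\{p(y),\bar p(y)\}}{1+T}.$$

They therefore differ with probability at most $2T$. Since $p$ is the normalization of $\bar p\,e^{\beta X}$, we have $T\le\sum_y\bar p(y)|e^{\beta X_y}-1|$. Finally, $\mathbb E(e^{\beta X_y}-1)^2\le e^{2\beta^2\sigma^2}-1$. This proves the claim for $\beta\sigma\le1$, and otherwise it is trivial. ∎

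### B.3. Regret of nested sampling

We allow any set of active nodes to be made inactive by setting $\beta_U=0$. This will accommodate a finite halo.

**Proposition B.2.** *The regret of Algorithm 1 is*

$$\lesssim N^{-1/2}+\frac1n\sum_{U\text{ active}}\sqrt{e_Ub_U\sigma_U}+\frac1n\sum_{U\text{ inactive},\ b_U\ge1}e_U .$$

*Proof.* **Counting.** If $j$ is assigned to an internal node $U$, its ball $\mathcal N_j^{2R}$ contains an edge between the two parts. Hence $|S_U|\le ve_U$. If a border agent is assigned to $U$ or below, its ball contains a cross edge inside $U$. There are at most $vb_U$ such agents.

**A centralized run.** Let $\theta^0$ be obtained from an independent ideal model by performing step 2 at all nodes, with the same Gumbel variables. At nodes with $b_U=0$, this run maximizes the score exactly. The score $\widehat F_U(x,y)$ is the sum of the maximal scores of the two children. Telescoping gives

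$$\max\widehat J-\widehat J(\theta^0)=\sum_U\big[\max_y\widehat F_U(x_U,y)-\widehat F_U(x_U,y_U)\big],$$

where $x_U,y_U$ are the choices of the run. A summand vanishes if $b_U=0$, and is always at most $v|S_U|$. At an active node, its mean is at most $|S_U|\ln M/\beta_U\lesssim\sqrt{e_Ub_U\sigma_U}$. By (2), $\theta^0$ satisfies the claimed bound.

**Agreement.** Define a reference run by using $\bar F_U$ at all nodes with $b_U\ge1$. Its choices $\bar x_U$ above $U$ are independent of all data and of $\zeta_{U,\cdot}$.

At an active node, an ideal model given $\bar x_U$ departs from the reference choice with probability $\lesssim\beta_U\sigma_U$, by (3) and Lemma B.1. A client's actual score differs from its ideal score with probability at most

$$\min\{1,vC|U|e^{-N/8C}\}\le\sqrt{vC|U|e^{-N/8C}}\lesssim\sigma_U\le\beta_U\sigma_U .$$

At inactive nodes all runs agree. If a run differs from the reference on a border agent, it has a first departure at that agent's node or above. Apply this to the agent's owner and to the centralized run:

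$$\mathbb E\,\#\{\text{border }j:\widehat\theta_j\ne\theta_j^0\}\lesssim\sum_{U\text{ active}}b_U\beta_U\sigma_U=\sum_{U\text{ active}}\sqrt{e_Ub_U\sigma_U}.$$

**Interior agents.** The sets $W$ of different clients are disjoint. A term $J_i$ with $i\in W$ involves only that client's agents, and all remaining terms involve only border agents. By (2), step 4 thus maximizes $J$ given the deployed border controllers, up to expected error $\lesssim nN^{-1/2}$.

One candidate is to use $\theta^0$ on the interior. It loses at most $v$ per border disagreement relative to $J(\theta^0)$. ∎

Choosing the best hierarchy proves the upper bound of Theorem 3.2.

### B.4. Proof of Corollary 3.3

Bisect arbitrarily and use $e_U,b_U\le\Delta|U|$. Each agent is charged $\lesssim(|U|/N)^{1/4}$ at each ancestor, and these charges sum geometrically.

For planar graphs, the planar separator theorem gives balanced splits with $e_U\lesssim\sqrt{|U|}$. The charge is then $\lesssim\min\{|U|^{-1/2},N^{-1/4}\}$. There are $O(\log N)$ ancestors of size below $\sqrt N$, and the larger ones contribute a geometric tail. ∎

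## C. Additional Details for the Lower Bound

Giving every agent an independent two-armed bandit with gap of order $N^{-1/2}$ proves $\mathcal R_{\rm iso}\gtrsim N^{-1/2}$, by the usual two-point bound. It remains to obtain $\Gamma$.

### C.1. Wirings and their instances

Fix a sufficiently large constant $D\ge\Delta$ depending only on $\Delta$.

**Definition C.1.** Let $q,m_0,b_0$ be positive integers and $0<\alpha\le1/2$. A *$(q,m_0,b_0,\alpha)$-wiring* in $U$ consists of $q$ connected subgraphs of $G[U]$, called *wires*, and at most $q/2$ *checks*. A check is a nonempty set of wires together with a vertex common to them. We require:

- (W1) Each wire has at least $m_0$ vertices and at least $b_0$ cross edges.
- (W2) Each vertex lies on at most $D$ wires, and each wire belongs to at most $D$ checks.
- (W3) Every set $z$ of at most $\alpha q$ wires has odd intersection with at least $|z|/10$ checks.

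The associated instance has one state. Each agent has action set $\{\pm1\}^D$, all of which is on its menu. Agent $i$ uses one coordinate $a_{ij}$ for each wire $j$ through it. Logging is uniform, so $M_0=2^D$ and $C_0=2^{D(\Delta+1)}$ suffice.

There are two kinds of constraints. Along each edge of wire $j$, the two bits for $j$ must agree. At the vertex of each check, the bits of its wires must have product $1$. Charge each constraint to one of its vertices. Let $Z_i$ count the violations charged to $i$, and let $Z=\sum_iZ_i$.

Mark a set $A_j$ of $m_0$ vertices on each wire. Draw $\xi\in\mathbb R^q$ from the density $f(\xi)=\prod_j(\pi\cosh\xi_j)^{-1}$, and put $\varphi_j=\tanh\xi_j$. For $\tau\in(0,1]$, agent $i$ receives a Bernoulli reward with mean

$$\frac12+\lambda\Big(\frac\tau{m_0}\sum_{j:\,i\in A_j}\varphi_ja_{ij}-3Z_i\Big),\qquad\lambda=\frac1{28D^2}.$$

These means lie in $[1/4,3/4]$ and depend only on one-hop actions.

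### C.2. Regret of a wiring

**Lemma C.2.** *For a suitable $\tau$, every isolated learner has expected total regret $\gtrsim\alpha\,\Psi(q,qb_0,qm_0)$ on the agents of $U$.*

*Proof.* Fix all randomness of the learner. For each wire, select the cross edge whose constraint is least likely to be violated. Let $y_j$ and $y'_j$ be the deployed bits at its endpoints.

**Regret.** The checks define a linear code of dimension at least $q/2$. Choose a codeword agreeing with the signs of $\varphi$ on an information set. The other coordinates contribute mean zero, and $\mathbb E|\varphi_j|=2/\pi$. This codeword thus has expected inner product at least $q/\pi$ with $\varphi$.

For the learner, the marked vertices of an unbroken wire contribute $\lambda\tau\varphi_jy_j$. Those of a broken wire contribute at most $2\lambda$ more. Hence the total regret $\mathrm{Reg}$ satisfies

$$\mathrm{Reg}/\lambda\ \ge\ \tau\big(q/\pi-\mathbb E\langle\varphi,y\rangle\big)+\mathbb EZ.\tag{4}$$

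Also, $y$ violates at most $DZ$ checks. Indeed, each such check is violated at its own vertex or contains a broken wire.

**Independence.** Put $u_j(\xi)=\mathbb E[y_j\mid\xi]$ and $s(\xi)=\frac1q\sum_j(1-u_j^2)$. Given $\xi$, the bits $y_j,y_j'$ are independent because their owners differ. They disagree with probability at least $(1-|u_j|)/2\ge(1-u_j^2)/4$. By the choice of edges,

$$\mathbb Es\le\frac{4\,\mathbb EZ}{qb_0}.\tag{5}$$

The Fisher information of one client's log, in any unit direction of $\xi$, is at most $\frac{16}3\lambda^2DN\tau^2/m_0\le I:=N\tau^2/m_0$. Since $y_j$ depends on one log, Cauchy–Schwarz gives $\|\nabla u_j\|_2\le\sqrt I$.

Define $w_j=(3u_j-u_j^3)/2\in[-1,1]$ and the distance $\delta(x,x')=\|x-x'\|_1/2q$. Using $w_ju_j\ge u_j^2$, we get

$$\|\nabla w_j\|_2\le\tfrac32(1-u_j^2)\sqrt I,\qquad\mathbb E[\delta(w,y)\mid\xi]\le s/2.\tag{6}$$

**Clusters.** Let $\eta=\alpha/600$. Let $\mathcal Y$ be the set of words in $\{\pm1\}^q$ violating at most $\eta q$ checks. By (W3), two words of $\mathcal Y$ within distance $\alpha$ are within distance $20\eta$. Choose a maximal set of *centers* in $\mathcal Y$ with pairwise distances exceeding $\alpha$. Every word of $\mathcal Y$ is then within $20\eta$ of a center. For $x\in[-1,1]^q$, define

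$$\rho(x)=\sum_{\text{centers }c}\big(1-2\delta(x,c)/\alpha\big)_+\,c .$$

The summands have disjoint supports, so $\rho$ is $(1/\alpha)$-Lipschitz in $\delta$. For $y\in\mathcal Y$ we have $\delta(\rho(y),y)\le20\eta/\alpha+20\eta\le1/15$. By (6) and Markov's inequality,

$$\mathbb E\,\delta(\rho(w),y)\le\frac{\mathbb Es}{2\alpha}+\frac1{15}+\frac{D\,\mathbb EZ}{\eta q}.\tag{7}$$

**Integration by parts.** The field $\xi\mapsto\rho(w(\xi))$ is bounded and Lipschitz. At almost every $\xi$, at most one of its summands has nonzero derivative. By (6), the coefficient of that summand has gradient norm at most $\frac3{2\alpha}\sqrt I\,s$. Since $\|c\|_2=\sqrt q$ and $\nabla\ln f=-\varphi$,

$$\mathbb E\langle\varphi,\rho(w)\rangle=\mathbb E\operatorname{div}_\xi\rho(w)\le\frac3{2\alpha}\sqrt{Iq}\;\mathbb Es.\tag{8}$$

Now use $\langle\varphi,y\rangle\le\langle\varphi,\rho(w)\rangle+2q\,\delta(\rho(w),y)$ with (5), (7) and (8):

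$$\mathbb E\langle\varphi,y\rangle\le\frac{2q}{15}+\frac{\mathbb EZ}\alpha\Big(\frac{6\tau}{b_0}\sqrt{\frac N{qm_0}}+4+1200D\Big).$$

Take $\tau=c_1\alpha\min\{1,(qm_0b_0^2/N)^{1/4}\}$, with $c_1$ small in terms of $D$. The coefficient of $\mathbb EZ$ is then at most $1/\tau$. By (4), $\mathrm{Reg}\ge\lambda\tau q(1/\pi-2/15)$. Finally, $\tau q=c_1\alpha\Psi(q,qb_0,qm_0)$. ∎

For wirings in disjoint sets, use independent priors and give all other agents constant rewards. The lemma applies to each wiring conditionally on the other parameters, so the bounds add.

### C.3. Finding wirings in an arbitrary graph

We use the following consequence of two published results.

**Routing theorem.** *Suppose a graph has $2t$ terminals, and every cut with at least $k$ terminals on each side has at least $k/14$ edges, for every $k$. For every perfect matching of the terminals, $\Omega(t/\log^{25}(2t))$ of its pairs can be joined by paths that together use each edge at most $14$ times.*

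Indeed, the flow-cut theorem (Linial et al., 1995) routes the matching fractionally with congestion $O(\log 2t)$. The multicommodity flow relaxation therefore has value $\Omega(t/\log2t)$. Chuzhoy (2012, Theorem 1 and the remark following it) rounds this relaxation with congestion $14$ and loss $O(\log^{23.5}t\log\log t)$.

**Lemma C.3.** *Let $|U|=m$ and $b_U=b\ge1$. There is a split of $U$, cutting $e$ edges, whose parts $U'$ both satisfy $|U'|b_{U'}\le0.81\,mb$. If $e\ge1$, then $U$ also contains a wiring with*

$$\alpha\,\Psi(q,qb_0,qm_0)\gtrsim\Psi(e,b,m)/(\log n)^{O(1)}.$$

*Proof.* **The split.** Let $d_i$ count the cross edges inside $U$ at vertex $i$. Give $i$ weight $\omega(i)=1/(2m)+d_i/(4b)$. The weights sum to $1$ and are at most $1/2$. Among splits with weight at least $1/10$ on both sides, choose one with the fewest edges $e$.

Collecting endpoints of cross edges until their weight reaches $1/10$ gives such a split. Hence $e\le2\Delta b$, and trivially $e\le\Delta m/2$. Each part satisfies

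$$0.9\ge\omega(U')\ge\frac{|U'|}{2m}+\frac{b_{U'}}{2b}\ge\sqrt{\frac{|U'|b_{U'}}{mb}}.$$

**An expanding core.** Suppose $e\ge1$, and start with $K=U$. Repeatedly delete any $S\subset K$ with $\omega(S)\le\omega(K)/2$ that sends fewer than $e\,\omega(S)$ edges to $K\setminus S$. If the deleted weight ever reached $1/10$, it would be at most $6/10$ at that moment. This would give an admissible split with fewer than $e$ edges. The process therefore stops with $\omega(K)>0.9$ and

$$|E(S,K\setminus S)|\ge e\min\{\omega(S),\omega(K\setminus S)\}\qquad(S\subseteq K).\tag{9}$$

The graph $G[K]$ is connected. It retains at least $4m/5$ vertices and $3b/5$ cross edges.

Let $P=O(\log^{25}n)$, with $P\ge1$, bound the loss in the routing theorem for $2t\le n$. Put $g=\lceil112P\rceil$. If $e<4\Delta g$, take $G[K]$ as a single wire, with no checks and $\alpha=1/2$. This suffices because $\Psi(1,b,m)\ge\Psi(e,b,m)/e$. Otherwise put $r=\lfloor e/(4\Delta g)\rfloor$ and $t=rg$. Then $e/(8\Delta)\le t\le\min\{m/8,b/2\}$.

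**Terminals.** Take a closed walk traversing every edge of $G[K]$ twice. Cut it into $t$ consecutive segments, each with at least $m_0=\lfloor4m/5t\rfloor$ distinct vertices. Separately, cut it into $t$ consecutive segments, each with at least $b_0=\lfloor3b/5t\rfloor$ distinct cross edges.

Each of these $2t$ segments has weight at least $1/(7t)\ge4\Delta/(7e)$. An edge lies in at most $4$ segments, and a vertex in at most $4\Delta$. Attach a new pendant terminal to each segment.

Consider a cut with at least $k$ terminals on each side and fewer than $k/8$ edges. Fewer than $k/2$ segments, counted with their pendant edges, are cut. Each side thus contains at least $k/2$ whole segments and has weight at least $k/(14e)$. By (9), the cut has at least $k/14$ edges. The routing theorem therefore applies.

**Demands.** Divide each family of segments into $r$ groups of $g$ consecutive segments. Match the two families uniformly at random. The probability that some $k$ groups span at least $2k$ matched pairs is at most

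$$\binom{2r}k\binom{kg}{2k}\Big(\frac kr\Big)^{2k}\le\Big(\frac{11g^2k}r\Big)^k .$$

The sum over $1\le k\le r/(25g^2)$ is less than $1$. Fix a matching in which, for all such $k$, any $k$ groups span fewer than $2k$ pairs. Route $q\ge t/P\ge112r$ of its pairs. Each routed pair defines a wire, consisting of its two segments and its path without the pendant edges.

**Checks.** Within each group, divide the segments of routed pairs into consecutive *chunks* of $127$, the last possibly smaller. Extend the wires of a chunk over the stretch of the walk that the chunk spans. They now share a vertex. Impose there the $14$ parity checks of the binary BCH code of length $127$ and distance $5$, shortened if necessary.

There are at most $14(2q/127+2r)\le q/2$ checks. Each wire is in at most $28$ checks, and each vertex is on $O(\Delta)$ wires. Thus (W1) and (W2) hold.

Set $\alpha=1/(50g^3)$. A nonempty set $z$ of at most $\alpha q$ wires touches at most $r/(25g^2)$ groups. By the choice of matching, it touches more than $|z|/2$ groups, hence more than $|z|/2$ chunks. At most $2|z|/5$ chunks contain five or more of its wires. So at least $|z|/10$ chunks contain between one and four, and each has a check with odd intersection. This proves (W3).

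Finally, $q\gtrsim e/P$, $qb_0\gtrsim b/P$, $qm_0\gtrsim m/P$ and $\alpha\gtrsim P^{-3}$. ∎

*Proof of the lower bound in Theorem 3.2.* Build a hierarchy using Lemma C.3 when $b_U\ge1$, and arbitrary splits otherwise. Its total cost is at least $n\Gamma$. Since $|U|b_U$ shrinks geometrically, nodes of positive cost have depth $O(\log n)$. Some depth therefore carries cost $\gtrsim n\Gamma/\log n$. The nodes at that depth are disjoint. Apply Lemma C.2 to their wirings and add the bounds. ∎

### C.4. Proof of Proposition 3.4

Each agent has actions $\{1,2,3\}$. Index nine instances by pairs $(T_1,T_2)$ of two-element subsets. Both agents earn $1$ if $a_1=a_2\in T_1\cup T_2$, and $0$ otherwise. Client $k$ logs uniformly from $\{(a,a):a\in T_k\}$. Since $T_1\cap T_2\ne\emptyset$, the coverage claim holds.

The law of client $k$'s log depends only on $T_k$. Couple the instances so that its output is a random function $f_k(T_k)$. Success on all nine instances would force $f_1$ and $f_2$ to equal one constant belonging to every two-element subset. No such constant exists, so the average regret is at least $1/9$. ∎

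## D. Additional Details for Federation

Proposition 4.1 follows from (1) and (2), because the error bound is a sum over cells and each cell may come from a different client.

### D.1. The two-client graph

We use the standard expansion property of random biregular graphs (Sipser & Spielman, 1996). There is $\alpha_0\in(0,1/2]$ such that, for all large even $q$, some bipartite graph has $q$ left vertices of degree $8$, has $q/2$ right vertices of degree $16$, and gives every left set $z$ with $|z|\le\alpha_0q$ at least $6|z|$ neighbors. At least $4|z|$ of these have exactly one neighbor in $z$.

Let each client own one side. Take the stars of the left vertices as wires and the right vertices as checks. This is a $(q,1,1,\alpha_0)$-wiring with $n=3q/2$. Lemma C.2 and Corollary 3.3 give the claim about $\mathcal R_{\rm iso}$ in Theorem 4.2.

### D.2. Communication lower bound

Use the same instance. For each wire, let $y_j$ be client 1's bit and $y_j'$ one of client 2's bits. Inequality (4) did not use isolation. Suppose $\mathrm{Reg}<\lambda\tau q/6$. Then $\mathbb EZ\le\tau q$ and $\mathbb E\langle\varphi,y\rangle\ge0.15q$. In particular, $\Pr(\langle\varphi,y\rangle\ge q/10)\ge0.05$.

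Let $c,c'$ be the centers nearest to $y,y'$, with ties broken in a fixed order. With probability $1-O(\tau)$ we have $Z\le\eta q/D$. Both words then lie in $\mathcal Y$, and $\delta(c,c')\le41\eta<\alpha_0$. So $c=c'$, and $\langle\varphi,c\rangle\ge\langle\varphi,y\rangle-q/30$.

Given $\xi$, the learner's randomness and the transcript, the two logs remain independent. Hence so are $c$ and $c'$. It follows that $c$ takes a value of conditional probability below $1/2$ with probability at most $2\Pr(c\ne c')=O(\tau)$. Also, given $\xi$ and the randomness, the transcript takes a value of probability below $2^{-B}/100$ with probability at most $0.01$.

Take $\tau$ below a small constant. We can then fix the learner's randomness so that, writing $p_\xi$ for the law of $c$ given $\xi$, with probability at least $0.03$,

$$\langle\varphi,c\rangle\ge q/20\qquad\text{and}\qquad p_\xi(c)\ge2^{-B}/200.$$

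For $t>0$ and any center $c$,

$$f(\xi-tc)\ge f(\xi)\,e^{t\langle\varphi,c\rangle-qt^2/2},\qquad p_{\xi-tc}(c)\ge p_\xi(c)^2e^{-Nq\tau^2t^2}.$$

The first inequality uses $(\ln\cosh)''\le1$. The second is Cauchy–Schwarz: the shift changes $2Nq$ Bernoulli means by at most $\lambda\tau t$ each, so the two data laws satisfy $1+\chi^2\le e^{Nq\tau^2t^2}$. Therefore

$$1=\sum_c\int f(\xi-tc)\,p_{\xi-tc}(c)\,d\xi\ \ge\ \frac{0.03}{200}\,2^{-B}\exp\Big(\frac{qt}{20}-qt^2(1+N\tau^2)\Big).$$

Optimizing $t$ gives $1+N\tau^2\ge q/(1600(B+9))$.

If $q\ge3200(B+9)$, this is false for $\tau=c_2\min\{1,\sqrt{q/((B+9)N)}\}$ with $c_2$ small. Hence $\mathrm{Reg}\ge\lambda\tau q/6$, as required. If $q<3200(B+9)$, the claim is the bandit bound $N^{-1/2}$, which holds even for the pooled $2N$ samples. ∎

### D.3. Communication upper bound

Both clients have ideal models except with probability $2nCe^{-N/8C}\le e^{-N/16C}\lesssim N^{-1/2}$. We may therefore analyze the ideal models.

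Let $p_k\propto e^{\beta\widehat J^k}$ be client $k$'s softmax over whole profiles. Using shared unit exponentials $E_\theta$, client $k$ orders the profiles by $E_\theta/p_k(\theta)$. Client 1 adopts its first profile $\theta$ and sends a shared random $B$-bit hash of it. Client 2 adopts its own first profile with that hash.

Given the models and $\theta$, the variable $T=E_\theta/p_1(\theta)$ is a unit exponential. Given also $T$, every other $E_{\theta'}$ stochastically dominates a unit exponential. So $\theta'$ precedes $\theta$ for client 2 with probability at most $p_2(\theta')p_1(\theta)/p_2(\theta)$. The clients therefore disagree with probability at most $2^{-B}\,\mathbb E\sum_\theta p_1(\theta)^2/p_2(\theta)$.

Put $X^k=\widehat J^k-\mathbb E\widehat J^k$ and $\bar p\propto e^{\beta\mathbb E\widehat J^k}$. Jensen's inequality, applied to the normalizer of $p_1$, gives

$$\sum_\theta\frac{p_1(\theta)^2}{p_2(\theta)}\le\mathbb E_{\theta,\theta',\theta''\sim\bar p}\ e^{\beta(2X^1_\theta-X^2_\theta+X^2_{\theta'}-2X^1_{\theta''})}.$$

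As in (3), each $X^k_\theta$ is $A\sqrt{n/N}$-sub-Gaussian. By Hölder's inequality, the right side has mean at most $e^{18\beta^2A^2n/N}$.

Choose $\beta=\sqrt{BN/n}/(8A)$. Disagreement then has probability at most $2^{-B/2}\le N^{-1/2}$. The softmax loses at most $\ln M/\beta\lesssim\sqrt{n/(BN)}$ per agent. Adding (2) completes the proof of Theorem 4.2. ∎

## E. Additional Details for the Spatial Instantiation

**Upper bound.** Halve boxes along the axes in cyclic order. A box with longest side $L$ has $|U|\asymp L^d$ and $e_U\lesssim L^{d-1}$. It has $b_U=0$ if $L\le\ell$, and $b_U\lesssim L^d/\ell$ otherwise. Thus

$$\Gamma\lesssim\sum_{\text{dyadic }L>\ell}\min\Big\{\frac1L,\Big(\frac{L^{d-2}}{\ell^2N}\Big)^{1/4}\Big\}.$$

For $d=1$, both terms decrease geometrically. For $d\ge3$, the second increases geometrically and meets the first at $L=(\ell^2N)^{1/(d+2)}$. In both cases the sum is $\lesssim\varepsilon_d$. For $d=2$, at most $O(\log N)$ equal terms precede a geometric tail.

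For a finite halo, make a node inactive if its diameter exceeds $h-R-1$. Every client can then compute the scores it needs, and step 4 needs only $h\ge1$. The affected nodes with $b_U\ge1$ have $L\gtrsim\ell+h$. They add $\lesssim1/(\ell+h)$ in Proposition B.2.

**Lower bound from the halo.** Pack $\gtrsim n/(\ell+h)$ disjoint straight paths, each with $\ell+h+1$ vertices and binary actions. On each path, an edge with unequal actions costs $1/4$. The last agent also loses $1/4$ unless it matches a hidden uniform sign. The owner of the first agent does not observe the last, so the first agent differs from the sign with probability $1/2$. Each path then loses at least $1/8$ in expectation.

**Lower bound from disagreement.** For $d=1$, use aligned intervals of length $2\ell$ as single wires without checks. Lemma C.2 gives regret $\gtrsim\ell^{-1}\min\{1,(\ell/N)^{1/4}\}=\varepsilon_1$.

For $d\ge2$, let $L$ be the least power of two that is at least $\max\{2\ell,(\ell^2N)^{1/(d+2)}\}$. Tile the grid by cubes of side $L$. In each cube, start with its $q=L^{d-1}$ vertical columns as wires. They have $m_0=L$ and $b_0=L/\ell-1\ge L/(2\ell)$. Use the checks of Appendix D.1. If $q$ is below the constant required there, use no checks and $\alpha=1/(2q)$.

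Choose a host column in each check. We must extend the other wires of the check to the host, and then along it to its bottom vertex. These demands have bounded degree, so they split into $O(1)$ partial permutations of $[L]^{d-1}$.

By König's edge-coloring theorem, a permutation of a product $X\times Y$ factors into three permutations that move along $X$, $Y$ and $X$. By induction, a permutation of $[L]^{d-1}$ factors into $2d-3$ permutations, each moving along one axis. Every demand thus follows $O(1)$ axis-parallel lines, and every line carries $O(L)$ demands.

Greedily color the demands with $O(L)$ colors so that demands sharing a line have different colors. Assign $O(1)$ colors to each of the $L$ horizontal layers, and route each demand in its layer. This gives (W2), with constants depending on $d$.

Since $qm_0b_0^2\ge L^{d+2}/(4\ell^2)\ge N/4$, Lemma C.2 gives total regret $\gtrsim q$ per cube. The regret per agent is therefore $\gtrsim1/L\gtrsim\varepsilon_d$. Together with the halo and bandit bounds, this proves Theorem 6.1. ∎
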